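\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\BK}{\mathbf{K}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[The Sum-Product Algorithm with Degree-$2$ Checks]
{A Short Proof of the Convergence Criterion for the Sum-Product Algorithm
with Degree-$2$ Check Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brevik and O'Sullivan determined when, and how fast, the sum-product
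algorithm converges on a finite connected bipartite graph in which every
check has degree $2$, every bit has degree at least $2$, and some bit has
degree at least $3$. We give a short proof that treats their primitive and
imprimitive cases together and quotes only Brouwer's fixed point theorem.
Their theorem on trapping sets follows in the primitive case. In the
imprimitive case we give a counterexample to it and prove a corrected
statement.
\end{abstract}

\maketitle

\section{Introduction}

The sum-product algorithm (SPA) is the standard iterative decoder for
low-density parity-check codes, but its behavior on a finite graph with
cycles can rarely be described exactly. Brevik and O'Sullivan \cite{BO} gave
such a description for connected graphs in which every check has degree $2$,
every bit has degree at least $2$, and some bit has degree at least $3$. They
found the growth rate of each message and a list of monomials in the input
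odds that decides convergence: the monomials must all be less than $1$ or all
be greater than $1$ \cite[Theorems 4.1 and 4.4]{BO}.

Their proof has three parts. Three lemmas on joining paths show that the
non-backtracking matrix $\BK$ of the graph is irreducible. Perron--Frobenius
theory then supplies the cyclic block form of $\BK$, the primitivity of the
diagonal blocks of a suitable power, and the limiting behavior of the powers
of those blocks. Finally, a computation with block matrices gives the
asymptotics of $\mathbf{I}+\BK+\dots+\BK^{t-1}$.

In this article we prove the same result without these three parts. A minimum
principle shows that a nonnegative eigenvector of $\BK$ is positive, and
irreducibility comes out of the same argument. Certain weighted averages of
the logarithms of the messages then telescope, and so are known exactly at
every iteration. A variance identity shows that, after rescaling, each term
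approaches its average. The exact averages also settle the case in which one
of the monomials equals $1$, which the limit formula alone does not decide.

Irreducibility of $\BK$ has been proved several times; see Ortner and Woess
\cite[Lemma 3.2]{OW}, Glover and Kempton \cite[Proposition 2.3]{GK}, and, for
the shortest proof we know of, Eisner and Hoory \cite[Claim 4]{EH}. These
proofs construct non-backtracking paths, and substituting one of them in
\cite{BO} would leave the other two parts unchanged. Related linear models of
trapping sets are analyzed through the dominant eigenvalue by Schlegel and
Zhang \cite{SZ} and by Butler and Siegel \cite{BS}.

Several of our tools are borrowed. The linearization of the SPA and the
passage from right to left eigenvectors by reversing edges appear in
\cite{BO}. The use of Brouwer's theorem to find a nonnegative eigenvector is
classical \cite{DH}, as is rescaling by a positive eigenvector to obtain a
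stochastic matrix. Summing an eigenvector over the edges at a vertex is
familiar from the Ihara--Bass formula; see \cite{KS}. The variance argument
is the quadratic form of the entropy method, used for Markov chains by
R\'enyi \cite{Renyi} and for growth models by Michel, Mischler and Perthame
\cite{MMP}.

Section~\ref{s:graphs} constructs the eigenvector, and Section~\ref{s:SPA}
writes the SPA as a linear recursion. Section~\ref{s:convergence} proves the
convergence theorem, and Section~\ref{s:example} illustrates it.
Section~\ref{s:trap} treats trapping sets, and Section~\ref{s:remarks}
comments on the scope of the method.

\section{The Flow Matrix of a Graph}
\label{s:graphs}

Throughout, $G$ is a finite connected undirected graph with vertex set $L$.
Loops and parallel edges are allowed. Each undirected edge gives two distinct
directed edges $e$ and $\bar e$, and $E$ is the set of directed edges. The
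source and terminus of $e$ are $\sigma(e)$ and $\tau(e)=\sigma(\bar e)$. The
degree $d(\ell)$ is the number of edges with source $\ell$. We assume that
\emph{every degree is at least $2$ and some degree is at least $3$}.

\begin{definition}
Write $f\to e$ when $\tau(f)=\sigma(e)$ and $f\ne\bar e$. We then call $f$ a
\emph{predecessor} of $e$, and $e$ a \emph{successor} of $f$. The \emph{flow
matrix}, or non-backtracking matrix, $\BK$ acts on $\R^E$ by
\[
(\BK v)_e=\sum_{f\to e}v_f .
\]
A subset of $E$ is \emph{closed} if it contains all successors of its
members.
\end{definition}

An edge $e$ has $d(\sigma(e))-1\ge1$ predecessors and $d(\tau(e))-1\ge1$
successors.

\begin{proposition}
\label{p:perron}
The matrix $\BK$ has a positive eigenvector $z$ with eigenvalue $\rho>1$, and
the only nonempty closed set is $E$.
\end{proposition}

\begin{proof}
Let $F$ be a nonempty closed set. The map
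$v\mapsto \BK v/\sum_e(\BK v)_e$ sends the simplex of probability vectors
supported in $F$ continuously into itself. By Brouwer's theorem every such
map has a fixed point, so $\BK z=\rho z$ for some $\rho>0$ and some $z$ in
this simplex. It suffices to show that $\rho>1$ and that $z$ has no zero
entry.

Put $\varphi(\ell)=\sum_{\tau(f)=\ell}z_f$. The eigenvalue equations at $e$
and $\bar e$ read
\begin{equation}
\label{e:ends}
\varphi(\sigma(e))=\rho z_e+z_{\bar e},\qquad
\varphi(\tau(e))=z_e+\rho z_{\bar e}.
\end{equation}
Thus if $\varphi$ vanishes at one end of an edge, it vanishes at the other.
Since $G$ is connected and $\sum_\ell\varphi(\ell)=1$, it follows that
$\varphi$ is positive everywhere. Hence
\[
\rho=\sum_e(\BK z)_e=\sum_\ell\bigl(d(\ell)-1\bigr)\varphi(\ell)>1 .
\]
If $z$ has zero entries, choose $e$ with $z_e=0$ and $\varphi(\tau(e))$
minimal. Any predecessor $f$ of $e$ has $z_f=0$ as well, and \eqref{e:ends}
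gives
\[
\varphi(\tau(f))=\varphi(\sigma(e))=\varphi(\tau(e))/\rho<\varphi(\tau(e)),
\]
a contradiction.
\end{proof}

Since $f\to e$ is equivalent to $\bar e\to\bar f$, the vector
$(z_{\bar e})_{e\in E}$ is a positive left eigenvector for $\rho$.

\begin{definition}
A \emph{cyclic partition} is a partition of $E$ into nonempty sets $E_i$,
$i\in\Z/k\Z$, such that all predecessors of edges in $E_i$ lie in $E_{i+1}$.
The \emph{index of imprimitivity} $h$ is the largest number of parts in a
cyclic partition.
\end{definition}

This is one of the standard equivalent definitions of $h$ listed in
\cite[\S4]{BO}, and the only one we use. The matrix $\BK$ is
\emph{primitive} if some power $\BK^n$ is positive. In that case $h=1$,
because a row of $\BK^n$ indexed by an edge of $E_i$ is supported in
$E_{i+n}$.

\section{The Sum-Product Algorithm in Logarithmic Form}
\label{s:SPA}

Let $B$ be the bipartite graph obtained by placing a check node on each
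undirected edge of $G$, with the vertices of $G$ as bit nodes. Every
bipartite graph of the kind described in the introduction arises in this way.
We identify $e\in E$ with the edge of $B$ from the bit $\sigma(e)$ to the
check on $\{e,\bar e\}$.

The input to the SPA is a vector of odds
$\Bu=(u_\ell)\in(0,\infty)^L$, and all check-to-bit messages are initially
$1$. At iteration $t\ge1$ the bit $\sigma(e)$ sends along $e$ the product
$x_e^{(t)}$ of $u_{\sigma(e)}$ and the messages last received on its other
edges. A check replies along each edge with $s\bigl(\prod s(x)\bigr)$, where
$s(x)=(1-x)/(1+x)$ and $x$ runs over the messages received on its other
edges. Each bit $\ell$ then forms its estimate $\hat u_\ell^{(t)}$ by
multiplying $u_\ell$ by all the replies it receives.

As $s$ is an involution and the checks have degree $2$, the reply along $e$
is just $x_{\bar e}^{(t)}$. Put $m_e^{(t)}=\log x_e^{(t)}$ and
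$b_e=\log u_{\sigma(e)}$. The algorithm becomes
\begin{equation}
\label{e:rec}
m^{(0)}=0,\qquad m^{(t+1)}=b+\BK m^{(t)},
\end{equation}
and the estimates are given by
\begin{equation}
\label{e:est}
\log\hat u_\ell^{(t)}=\log u_\ell+\sum_{\tau(f)=\ell}m_f^{(t)} .
\end{equation}

\begin{definition}
The SPA \emph{converges to $0$} if $x_e^{(t)}\to0$ for all $e\in E$, and
\emph{converges to $\infty$} if $x_e^{(t)}\to\infty$ for all $e\in E$. It
\emph{converges} if it does one or the other.
\end{definition}

The two outcomes correspond to the two codewords of the repetition code
defined by $B$. Proposition~\ref{p:estimates} will show that using the
estimates in place of the messages gives the same notion.

\section{Convergence of the SPA}
\label{s:convergence}

Fix a cyclic partition $(E_i)$ with $h$ parts, and positive left and right
eigenvectors $y$ and $z$ of $\BK$ for $\rho$. When $f\to e$, we have
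$e\in E_i$ if and only if $f\in E_{i+1}$. Therefore
\begin{equation}
\label{e:shift}
\sum_{e\in E_i}y_e(\BK v)_e=\rho\sum_{f\in E_{i+1}}y_fv_f
\qquad\text{for all }v\in\R^E .
\end{equation}
Taking $v=z$ shows that $\sum_{e\in E_i}y_ez_e$ does not depend on $i$, and
we scale $y$ so that this sum is $1$. With indices taken modulo $h$, define
the monomials
\[
\Bu^{\Bc_i}=\prod_{e\in E_i}u_{\sigma(e)}^{\,y_e},
\qquad
U_i=U_i(\Bu)=\prod_{j=0}^{h-1}\bigl(\Bu^{\Bc_{i+j}}\bigr)^{\rho^j}.
\]

\begin{theorem}[{Brevik--O'Sullivan \cite[Theorem 4.4]{BO}}]
\label{t:main}
Let $G$ be as in Section~\ref{s:graphs}. For $e\in E_i$ and $0\le r<h$,
\[
\lim_{q\to\infty}
\Bigl(x_e^{(hq+r)}\Bigr)^{\frac1{\rho^r}\cdot\frac{\rho^h-1}{\rho^{hq}-1}}
=U_{i+r}^{\,z_e}.
\]
The SPA converges to $\infty$ if and only if every $U_r>1$, and it converges
to $0$ if and only if every $U_r<1$.
\end{theorem}

\begin{proof}
Put $w_i=(\log U_i)/(\rho^h-1)$. Since $\rho>1$, the limit formula amounts to
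\begin{equation}
\label{e:asym}
m_e^{(t)}=\rho^t\bigl(z_ew_{i+t}+o(1)\bigr)\qquad(e\in E_i,\ t\to\infty).
\end{equation}

\emph{Step 1: the averages.}
Let $S_i^{(t)}=\sum_{e\in E_i}y_em_e^{(t)}$. The definition of $U_i$ gives
$\rho w_{i+1}-w_i=\log\Bu^{\Bc_i}=\sum_{e\in E_i}y_eb_e$. By \eqref{e:rec}
and \eqref{e:shift}, therefore,
$S_i^{(t+1)}+w_i=\rho\bigl(S_{i+1}^{(t)}+w_{i+1}\bigr)$. As $S_i^{(0)}=0$,
we get
\begin{equation}
\label{e:exact}
S_i^{(t)}=\rho^tw_{i+t}-w_i .
\end{equation}

\emph{Step 2: the variance.}
Rescale by setting
\[
p_e^{(t)}=\frac{m_e^{(t)}}{\rho^tz_e},\qquad
\BP_{e,f}=\frac{\BK_{e,f}\,z_f}{\rho z_e},\qquad
\pi_e=y_ez_e,\qquad
\norm{v}^2=\sum_e\pi_ev_e^2 .
\]
Then $p^{(t+1)}=\BP p^{(t)}+O(\rho^{-t})$. The rows of $\BP$ sum to $1$ and
$\pi\BP=\pi$, so expanding the squares gives
\begin{equation}
\label{e:var}
\norm{v}^2-\norm{\BP v}^2
=\sum_{e,f}\pi_e\BP_{e,f}\bigl(v_f-(\BP v)_e\bigr)^2 .
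\end{equation}
In particular $\norm{p^{(t+1)}}\le\norm{p^{(t)}}+O(\rho^{-t})$. The errors
are summable, so $\norm{p^{(t)}}$ has a finite limit, and
$\norm{\BP p^{(t)}}=\norm{p^{(t+1)}}+o(1)$ has the same limit. With
$v=p^{(t)}$, each term on the right of \eqref{e:var} thus tends to $0$. Hence
\begin{equation}
\label{e:arc}
p_e^{(t+1)}-p_f^{(t)}=o(1)\qquad\text{whenever }f\to e .
\end{equation}

\emph{Step 3: the maximality of $h$.}
Write $e\sim e'$ if $e$ and $e'$ lie in the same part $E_i$ and
$p_e^{(t)}-p_{e'}^{(t)}=o(1)$. If $f\to e$ and $f'\to e'$, then by
\eqref{e:arc} we have $e\sim e'$ exactly when $f\sim f'$. Passing to a
predecessor is therefore a well-defined injection on the equivalence classes,
and so permutes them. The union of the classes in one cycle of this
permutation is closed, so by Proposition~\ref{p:perron} there is only one
cycle. The classes thus form a cyclic partition refining $(E_i)$. Since $h$
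is maximal, they are the sets $E_i$ themselves.

For $e\in E_i$, it follows that $p_e^{(t)}$ differs by $o(1)$ from the
weighted average
\[
\sum_{f\in E_i}\pi_fp_f^{(t)}=\rho^{-t}S_i^{(t)}=w_{i+t}-\rho^{-t}w_i .
\]
This proves \eqref{e:asym}.

If every $w_r>0$, then every $m_e^{(t)}\to+\infty$ by \eqref{e:asym}.
Conversely, if every $m_e^{(t)}\to+\infty$, then $S_i^{(t)}\to+\infty$, and
\eqref{e:exact} forces every $w_r>0$. Replacing $b$ by $-b$ gives the
criterion for convergence to $0$.
\end{proof}

\begin{remark}
Our constants are those of \cite{BO}. The matrix $\BK/\rho$ is similar to the
stochastic matrix $\BP$, so $\rho$ is the spectral radius of $\BK$. The
vectors $\mathbf{y}_j^*$ and $\mathbf{z}_j$ of \cite[\S4]{BO}, concatenated
over $j$, are positive left and right eigenvectors with our normalization, so
they may be taken as $y$ and $z$.
\end{remark}

Setting $h=1$ and using \eqref{e:est} gives Theorem 4.1 and Corollary 4.2 of
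\cite{BO}. (The sum in the last exponent below is over the edges entering
$\ell$; in \cite{BO} it is printed over the edges leaving $\ell$.)

\begin{corollary}
Suppose that $\BK$ is primitive, and put
$\Bu^{\Bc}=\prod_{e\in E}u_{\sigma(e)}^{\,y_e}$. The SPA converges to $0$
exactly when $\Bu^{\Bc}<1$, and to $\infty$ exactly when $\Bu^{\Bc}>1$.
Moreover,
\[
\lim_{t\to\infty}\bigl(x_e^{(t)}\bigr)^{\frac{\rho-1}{\rho^t-1}}
=(\Bu^{\Bc})^{z_e},\qquad
\lim_{t\to\infty}\bigl(\hat u_\ell^{(t)}\bigr)^{\frac{\rho-1}{\rho^t-1}}
=(\Bu^{\Bc})^{\sum_{\tau(f)=\ell}z_f}.
\]
\end{corollary}

This completes the proof of the convergence theorems of \cite{BO}. The next
result is a supplement. It shows that the criterion is also exact for the
estimates, even when some $U_r$ equals $1$.

\begin{proposition}
\label{p:estimates}
All estimates $\hat u_\ell^{(t)}$ tend to $\infty$ if and only if the SPA
converges to $\infty$. The same holds with $0$ in place of $\infty$.
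\end{proposition}

\begin{proof}
By symmetry we need only consider $\infty$, and one direction is clear from
\eqref{e:est}. Suppose that all estimates tend to $\infty$. Choose $C$ with
$b+(\rho-1)Cz\ge0$, and put $n^{(t)}=m^{(t)}-Cz$. Then
$n^{(t+1)}\ge\BK n^{(t)}$. For all large $t$, each sum
$a_\ell=\sum_{\tau(f)=\ell}n_f^{(t)}$ is nonnegative by \eqref{e:est}.
Writing $\alpha^\pm=\max(\pm\alpha,0)$, we then have
\[
\sum_{\tau(f)=\ell}\bigl(n_{\bar f}^{(t+1)}\bigr)^-
\le\sum_{\tau(f)=\ell}\bigl(n_f^{(t)}-a_\ell\bigr)^+
\le\sum_{\tau(f)=\ell}\bigl(n_f^{(t)}\bigr)^- .
\]
Indeed, if the middle sum is nonzero, it is at most
$\sum_{\tau(f)=\ell}(n_f^{(t)})^+-a_\ell$, which equals the last sum. Adding
over $\ell$ shows that $\sum_e(n_e^{(t)})^-$ is eventually nonincreasing, so
the $m_e^{(t)}$ are bounded below.

Now let $d(\ell)\ge3$. Any two edges entering $\ell$ have a common successor,
so all of them lie in one part $E_i$. The sum of $m_f^{(t)}$ over these edges
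tends to $+\infty$, and the lower bound gives $S_i^{(t)}\to+\infty$. By
\eqref{e:exact} every $U_r>1$, and Theorem~\ref{t:main} applies.
\end{proof}

\section{An Example}
\label{s:example}

\begin{example}
\label{x:theta}
Let $G$ have two vertices, $1$ and $2$, joined by three parallel edges, as in
\cite[\S7]{BO}. Here $\rho=2$ and $h=2$, and $E_i$ consists of the edges
leaving vertex $i$. We may take $z_e=1$ and $y_e=1/3$, which gives
\[
U_1=u_1u_2^2,\qquad U_2=u_1^2u_2 .
\]
By symmetry the messages are constant on each $E_i$, so \eqref{e:exact}
determines them:
\[
x_e^{(t)}=\bigl(U_{i+t}^{\,2^t}/U_i\bigr)^{1/3}\qquad(e\in E_i).
\]
If $U_1<1<U_2$, each message tends to $0$ and to $\infty$ on alternate
iterations. If $U_1=1<U_2$, each message returns to a fixed value at every
second iteration. In neither case does the SPA converge.
\end{example}

\section{Trapping Sets}
\label{s:trap}

A trapping set with core $B$ is modeled in \cite[\S6]{BO} by the following
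graph $B'$. To each bit $\ell$ of $B$ attach a new bit $\ell'$ through a new
check of degree $2$. The input is $u_\ell$ at $\ell$ and $u'_\ell$ at
$\ell'$. The bit $\ell'$ sends the constant message $u'_\ell$, so we define
convergence on $B'$ by the messages on the core edges $E$. When these all
tend to $0$, or all to $\infty$, so do the messages toward the new bits and
all the estimates.

\begin{theorem}
\label{t:trap}
With $B$ as in Section~\ref{s:SPA}, put
$V_r=U_r(\Bu)^\rho\,U_{r-1}(\Bu')$. The SPA on $B'$ converges to $\infty$ if
and only if every $V_r>1$, and to $0$ if and only if every $V_r<1$. In
particular, if $\BK$ is primitive, it converges if and only if the SPA on $B$
with input $u'_\ell u_\ell^\rho$ converges.
\end{theorem}

\begin{proof}
Write $m^{(t)}(\Bu)$ and $w_i(\Bu)$ to show the dependence on the input. The
values $u'_\ell$ first enter the core messages at the second iteration. By
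linearity, the logarithms of the core messages on $B'$ are therefore
\[
M^{(t)}=m^{(t)}(\Bu)+m^{(t-1)}(\Bu')\qquad(t\ge1).
\]
Let $W_r=\rho w_r(\Bu)+w_{r-1}(\Bu')=(\log V_r)/(\rho^h-1)$. Equations
\eqref{e:asym} and \eqref{e:exact} give
\begin{align*}
M_e^{(t)}&=\rho^{t-1}\bigl(z_eW_{i+t}+o(1)\bigr)\qquad(e\in E_i),\\
\sum_{e\in E_i}y_eM_e^{(t)}&=\rho^{t-1}W_{i+t}-w_i(\Bu)-w_i(\Bu').
\end{align*}
As in Theorem~\ref{t:main}, the first formula proves sufficiency and the
second proves necessity. When $h=1$, the single number $V_0$ is the value of
$U_0$ at the input $(u'_\ell u_\ell^\rho)$.
\end{proof}

The proof of Proposition~\ref{p:estimates} also applies on $B'$, with
$M^{(t)}$ in place of $m^{(t)}$ and
$\log(u_{\sigma(e)}u'_{\sigma(e)})$ in place of $b_e$. So here too the
criterion is the same for the estimates.

Theorem 6.1 of \cite{BO} asserts the last statement of
Theorem~\ref{t:trap} without assuming primitivity, although its proof is
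written out only for primitive $\BK$. The assumption cannot be dropped,
because the delay of one iteration shifts the index of $U_{r-1}(\Bu')$.

\begin{example}
In Example~\ref{x:theta}, take $\Bu=(2,\tfrac12)$ and $\Bu'=(8,\tfrac12)$.
Then $V_1=V_2=8$, so the SPA on $B'$ converges to $\infty$. Explicitly, the
base-$2$ logarithms of the core messages leaving the two vertices are
$(2^{t-1},\,2^{t-1}-2)$. On the other hand, the input
$(u'_\ell u_\ell^2)=(32,\tfrac18)$ has $U_1=\tfrac12$ and $U_2=128$, so the
SPA on $B$ with this input does not converge. Its base-$2$ logarithms begin
\[
(5,-3),\quad(-1,7),\quad(19,-5),\quad(-5,35).
\]
\end{example}

\section{Concluding Remarks}
\label{s:remarks}

\subsubsection*{The role of the graph}
The non-backtracking structure enters the proof of Theorem~\ref{t:main} only
through Section~\ref{s:graphs}. There, connectedness makes $\varphi$
positive, a vertex of degree at least $3$ makes $\rho>1$, and the absence of
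leaves gives every edge a predecessor and a successor.

\subsubsection*{The error term}
Like the theorems of \cite{BO}, formula \eqref{e:asym} states only the
leading term. Our proof does not examine the other eigenvalues of $\BK$ and
gives no rate for the $o(1)$. Questions about early termination of the
decoder, such as those raised in \cite[\S7]{BO}, need finer information.

\end{document}
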